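# A short proof of stochastic phase-cohesiveness for discrete-time Kuramoto networks with full-support noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the theorem of Jafarian, Mamduhi and Johansson on recurrence of discrete-time Kuramoto oscillators in a frequency-dependent tree network. As in their work, the phases lie on the circle, and the frequencies are i.i.d. in time with a continuous, everywhere positive density. The proof replaces drift estimates by one minimization of the Kuramoto potential over a compact set. It shows that the conditions on the coupling strength, the sampling period and the weighted edge Laplacian can all be dropped, and that return times to sets of positive measure have geometric tails. The undirected network is treated as well. An example shows that the theorem can fail for bounded noise.

## I. Introduction

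Phase-cohesiveness of an oscillator network means that neighboring phases stay within a prescribed distance of each other. For deterministic Kuramoto models, it is usually obtained from a lower bound on the coupling strength [1], [2]. Unbounded noise can push the phases apart at any time, so a stochastic version of the property asks instead that they return to the prescribed set with probability one.

Jafarian, Mamduhi and Johansson [3] introduced this version for a discrete-time tree network in which each oscillator's random frequency also multiplies its coupling term. Their main theorem asserts recurrence under three inequalities, and their argument estimates the one-step drift of a Lyapunov function. Their later article [4] applies drift criteria to undirected networks with random edge weights.

A different route to recurrence starts from the states that the noise can reach [5, Chs. 6–7], [6], [7]. The closest result of this kind is due to Ferrante and Fonseca [6, Prop. 4]. They prove irreducibility for recursions in $\mathbb R^n$ whose noise coefficient may be singular, *assuming* that every state can be steered to one where it is nonsingular. The noise coefficient in [3] can be singular, so this reachability is the point that needs proof.

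The contribution of this paper is a short argument for that point, which yields the whole theorem. Suppose that the set of bad initial states is nonempty, and minimize the Kuramoto potential over it. At a minimizer, each oscillator's noise gain must be $0$ or $1$. The gains always average to $1$, so none of them vanishes, and the minimizer is not bad after all.

Under the noise assumption of [3], this proves recurrence for every coupling strength and every sampling period. It needs no drift computation, eigenvalue bound or recurrence criterion. The potential is classical [1], [2], and Steps 1, 2 and 4 of the proof are standard arguments of the kind found in [5], [6]. The minimization in Step 3 is, to our knowledge, new for this problem.

Section II fixes the model and recalls the statement to be proved. Section III contains the proof, and Section IV covers the undirected network. Section V gives the example with bounded noise, and Section VI concludes.

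**Notation:** The torus is $\mathbb T^n=(\mathbb R/2\pi\mathbb Z)^n$, and $\operatorname{vol}$ is Lebesgue measure. For an angle $x$, $|x|$ is its geodesic distance from $0$. The $i$-th unit vector is $e_i$, and $\sin$ acts on vectors entrywise.

## II. Preliminaries and Problem Statement

**Graphs:** Let $G$ be a finite undirected graph with $n\ge2$ nodes, $m$ edges and incidence matrix $B\in\mathbb R^{n\times m}$. The set of neighbors of node $i$ is $\mathcal N_i$. If $G$ is a tree, then $\theta\mapsto(\theta_1,B^T\theta)$ is a volume-preserving bijection of $\mathbb T^n$, since its matrix has integer entries and determinant $\pm1$.

**Markov chains:** For a chain $\Phi$, write $\mathsf P_x$ for its law started at $x$, and $P^k(x,A)=\mathsf P_x(\Phi_k\in A)$. The return time to $A$ is $T_A=\min\{k\ge1:\Phi_k\in A\}$.

**Definition 1.** A nonzero measure $\psi$ is an *irreducibility measure* if $\psi(A)>0$ implies $\mathsf P_x(T_A<\infty)>0$ for every $x$. It is *maximal* if all irreducibility measures vanish on its null sets. The chain is *(Harris) recurrent* if, for a maximal $\psi$, we have $\mathsf P_x(T_A<\infty)=1$ for every $x$ and every $A$ with $\psi(A)>0$.

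### A. Problem statement

Fix a coupling strength $\kappa>0$ and a sampling period $\tau>0$. The phases $\theta(k)\in\mathbb T^n$ obey $\theta(k+1)=F(\theta(k),w(k))$, where

$$
F_i(\theta,w)=\theta_i+\tau w_i\,g_i(\theta),\qquad
g_i(\theta)=1-\kappa\sum_{j\in\mathcal N_i}\sin(\theta_i-\theta_j).
\tag{1}
$$

Here $w_i(k)$ is the exogenous frequency $\omega_i$ plus its disturbance at time $k$. We call $g_i$ the *gain* of oscillator $i$.

**Assumption 1.** The vectors $w(0),w(1),\dots$ are i.i.d. and independent of $\theta(0)$. Their density $p$ is continuous and positive on $\mathbb R^n$.

This holds in the setting of [3, Sec. II-A]. There the disturbances are independent, and their densities are specified to be continuous and positive with support $(-\infty,\infty)$. The finite moments also assumed there will not be needed.

With $W(k)=\operatorname{diag}(w(k))$, the relative phases $x=B^T\theta\in\mathbb T^m$ form the Markov chain

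$$
x(k+1)=x(k)+\tau B^TW(k)\mathbf 1_n-\kappa\tau B^TW(k)B\sin x(k).
\tag{2}
$$

For $0<\gamma\le\pi/2$, let $S(\gamma)=\{x:|x_e|\le\gamma\text{ for every edge }e\}$.

**Definition 2** ([3]). Given $0<\gamma<\pi/2$, the relative-phase process is *stochastically phase-cohesive* if $\mathsf P_x(T_{S(\gamma)}<\infty)=1$ for every $x\in S(\pi/2)$.

The noise can carry the process out of $S(\pi/2)$. We therefore work on the whole torus, as in [4], and allow every initial state.

**Problem.** Let $G$ be a tree, and let Assumption 1 hold. Theorem 1 of [3] states that (2) is recurrent and stochastically phase-cohesive provided that

$$
\underline\lambda>0,\qquad
\kappa>\frac{(1-\sin\gamma)\frac{\pi}{2\tau}+\Delta}{\underline\lambda\,\sin^2\gamma},\qquad
\tau<\frac{(1+\sin\gamma)\gamma}{\kappa\overline\lambda+\Delta},
\tag{3}
$$

where

$$
\underline\lambda=\mathbf E[\lambda_{\min}(B^TWB)],\qquad
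\overline\lambda=\mathbf E[\lambda_{\max}(B^TWB)],\qquad
\Delta=\max_{i,j}\mathbf E|w_i-w_j|.
$$

We prove both conclusions without using (3).

## III. Stochastic Phase-Cohesiveness: Frequency-Dependent Network

The proof rests on two identities. Let

$$
U(\theta)=\sum_{\{i,j\}\text{ an edge}}\bigl(1-\cos(\theta_i-\theta_j)\bigr)
$$

be the Kuramoto potential. Differentiating $U$, and using that the sine is odd, gives

$$
g_i=1-\kappa\,\partial_iU,\qquad \sum_{i=1}^n g_i=n.
\tag{4}
$$

**Theorem 1.** *Consider (1) under Assumption 1, on any finite graph and with any $\kappa,\tau>0$. For each Borel set $A\subseteq\mathbb T^n$ with $\operatorname{vol}(A)>0$, there are an integer $N\ge1$ and a constant $c\in(0,1)$ such that*

$$
\mathsf P_\theta(T_A>\ell N)\le(1-c)^\ell
\qquad\text{for all }\theta\in\mathbb T^n,\ \ell\ge1.
\tag{5}
$$

*Proof.* Call a state *good* if, for some $k\ge1$, the function $P^k(\cdot,A)$ is bounded below by a positive constant on a neighborhood of that state. Call it *bad* otherwise. The good states form an open set, so the bad states form a compact set.

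*Step 1: If no gain vanishes at $\theta$, then $\theta$ is good.*

On a neighborhood of $\theta$, we have $0<a\le\tau|g_i|\le b$ for all $i$ and some constants $a,b$. For $\vartheta$ in this neighborhood, $F(\vartheta,\cdot)$ maps the box

$$
\prod_i\Bigl[0,\frac{2\pi}{\tau|g_i(\vartheta)|}\Bigr)\subseteq Q:=[0,2\pi/a]^n
$$

bijectively onto $\mathbb T^n$, and multiplies volumes by at most $b^n$. Hence

$$
P(\vartheta,A)\ge b^{-n}\operatorname{vol}(A)\min_Qp>0.
$$

*Step 2: If $\theta$ is bad, then $F(\theta,w)$ is bad for every $w\in\mathbb R^n$.*

Suppose that $P^k(\cdot,A)\ge\varepsilon>0$ on a neighborhood $O$ of $F(\theta,w)$. By continuity, $F(O_1\times O_2)\subseteq O$ for some open sets $O_1\ni\theta$ and $O_2\ni w$. Then $P^{k+1}(\cdot,A)\ge\varepsilon\int_{O_2}p>0$ on $O_1$, so $\theta$ is good.

*Step 3: There are no bad states.*

Otherwise, let $\theta$ minimize $U$ over the bad states. If $g_i(\theta)\neq0$, then the state

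$$
\theta+te_i=F\Bigl(\theta,\frac{t\,e_i}{\tau g_i(\theta)}\Bigr)
$$

is bad for every real $t$, by Step 2. Minimality gives $\partial_iU(\theta)=0$, that is, $g_i(\theta)=1$. Thus each gain at $\theta$ equals $0$ or $1$. The $n$ gains sum to $n$ by (4), so they all equal $1$. By Step 1, $\theta$ is good, a contradiction.

*Step 4: Conclusion.*

By compactness, finitely many of the neighborhoods in the definition of a good state cover $\mathbb T^n$. Let $N$ be the largest of their indices $k$, and let $c\in(0,1)$ be at most each of their lower bounds. Then $\mathsf P_\theta(T_A>N)\le1-c$ for every $\theta$. The Markov property at times $N,2N,\dots$ gives (5). ∎

It remains to express this in terms of relative phases.

**Corollary 1** (Theorem 1 of [3], without (3)). *Let $G$ be a tree, and let Assumption 1 hold. For all $\kappa,\tau>0$, the process (2) is recurrent, with Lebesgue measure as a maximal irreducibility measure. It is stochastically phase-cohesive for every $\gamma\in(0,\pi/2)$, and $\sup_{x\in\mathbb T^m}\mathbf E_x[T_{S(\gamma)}]<\infty$.*

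*Proof.* For a Borel set $A'\subseteq\mathbb T^m$, put $A=\{\theta:B^T\theta\in A'\}$. Then $\operatorname{vol}(A)=2\pi\operatorname{vol}(A')$, and $x(k)\in A'$ exactly when $\theta(k)\in A$. If $\operatorname{vol}(A')>0$, then (5) shows that the return time to $A'$ is almost surely finite from every state, with mean at most $N/c$. This applies in particular to $A'=S(\gamma)$.

To check maximality, let $\operatorname{vol}(A')=0$. The set $Z=\{\prod_ig_i=0\}$ is null, because $\prod_ig_i$ is a trigonometric polynomial equal to $1$ at the origin. From a state outside $Z$, the next state has a density, so it almost surely avoids $A\cup Z$. By induction, the chain started at the origin almost surely never enters $A$ at a positive time. Hence every irreducibility measure vanishes on $A'$. ∎

**Remark 1.** Positivity of $p$ does not give a one-step transition density at every state. On a path with $\kappa\sin\gamma\ge n-1$, choose $x\in S(\gamma)$ with $\kappa\sin(\theta_i-\theta_{i+1})=i$ for all $i<n$. Then $g=(0,\dots,0,n)$, and only one oscillator moves. Step 3 handles all such states at once, so irreducibility is proved here and not assumed.

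**Remark 2.** No intermediate claim of [3] is used. The drift estimate there treats only states where every edge has $\gamma\le|x_e|<\pi/2$. It also uses the identity $|s|^T|y|=|s^Ty|$ in [3, eq. (12)], which requires the products $s_ey_e$ to have a common sign. The proof above is not subject to either restriction.

**Remark 3.** Theorem 1 also applies to sets far from synchrony. Under Assumption 1, recurrence alone therefore does not distinguish strong coupling from weak coupling. The constants $N$ and $c$ depend on the model and on $A$, and we do not claim that the process spends most of its time in $S(\gamma)$.

## IV. Stochastic Phase-Cohesiveness: Undirected Network

In the second model of [3], the frequencies do not multiply the coupling:

$$
\theta(k+1)=\theta(k)+\tau w(k)-\kappa\tau B\sin\bigl(B^T\theta(k)\bigr).
\tag{6}
$$

**Corollary 2.** *Under Assumption 1, the chain (6) satisfies (5) with $N=1$, for all $\kappa,\tau>0$ and every Borel set $A$ of positive volume. If $G$ is a tree, the conclusions of Corollary 1 hold for its relative phases.*

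*Proof.* For every $\theta$, the update maps the cube $[0,2\pi/\tau)^n$ of frequencies bijectively onto $\mathbb T^n$, and multiplies volumes by $\tau^n$. Hence

$$
P(\theta,A)\ge\tau^{-n}\operatorname{vol}(A)\min_{[0,2\pi/\tau]^n}p>0
$$

uniformly in $\theta$, which gives (5). The proof of Corollary 1 then applies with $Z=\emptyset$. ∎

## V. An Example with Bounded Noise

This section is not needed for the proofs above. It shows that the inequalities (3) cannot take the place of the full-support hypothesis.

Take a path with four nodes, and set $x_i=\theta_i-\theta_{i+1}$, $\omega_i=1$, $\tau=1$ and $\gamma=1.45$. The matrix $L=B^TB$ is tridiagonal, with $2$ on the diagonal and $-1$ beside it. Its eigenvalues are $2$ and $2\pm\sqrt2$. Without noise, (2) is the odd map $f(x)=x-\kappa L\sin x$.

Put $v=1.5$. The function

$$
u\mapsto2u(\sin u+\sin v)-v(2\sin u+\sin v)
$$

is less than $-0.01$ at $u=1.1$ and greater than $0.3$ at $u=1.2$. Let $u\in(1.1,1.2)$ be a zero, and set

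$$
\kappa=\frac{v}{\sin u+\sin v}\in(0.77,0.80),\qquad x^*=(u,-v,u).
$$

Then $\kappa L\sin x^*=2x^*$, so $f(\pm x^*)=\mp x^*$. Both points lie in the interior of $S(\pi/2)\setminus S(\gamma)$.

This two-cycle is attracting. At both points, the derivative of $f$ is $J=I-\kappa LD$, where $D=\operatorname{diag}(\cos u,\cos v,\cos u)$ is positive definite. The matrix $J$ is self-adjoint for the inner product $y^TDz$. The eigenvalues of $\kappa LD$ are positive and at most $0.8(2+\sqrt2)\cos1.1<2$. Hence $J$ has norm less than $1$ for this inner product.

In the corresponding norm, there are therefore $r>0$ and $\rho<1$ with two properties. The closed $r$-balls about $\pm x^*$ lie in $S(\pi/2)\setminus S(\gamma)$, and $f$ maps each of them into the $\rho r$-ball about the opposite point.

Now add independent disturbances with a continuous density supported in $[-\epsilon,\epsilon]$. They change the update by $O(\epsilon)$, uniformly in $x$. For small $\epsilon$, the process started at $x^*$ stays in the two balls forever and never reaches $S(\gamma)$.

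Nevertheless, (3) holds for small $\epsilon$. As $\epsilon\to0$, we have $\underline\lambda\to2-\sqrt2$, $\overline\lambda\to2+\sqrt2$ and $\Delta\to0$. The lower bound on $\kappa$ tends to a number below $0.02$, and the upper bound on $\tau$ tends to a number above $1.05$.

## VI. Conclusions

For i.i.d. frequencies with a continuous, everywhere positive density, the recurrence theorem of [3] follows from compactness and the two identities (4). In this setting, both the frequency-dependent and the undirected tree networks are stochastically phase-cohesive for all positive coupling strengths and sampling periods. For bounded noise, phase-cohesiveness can fail even when (3) holds.
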